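# Generalized varying coefficient partially linear measurement error models with an unobserved ancillary variable

Claude

*Autonomous unpublished manuscript*

**Abstract** We study regression models whose error-prone covariates are unknown smooth functions $\xi(V)$ of an ancillary variable and are measured with additive independent error. Existing procedures calibrate the covariates by smoothing on $V$. We show that $V$ need not be observed. Suppose that $V$ has a smooth positive density on a cube and that the mean response is smooth and nowhere locally constant. Suppose also that $\xi$ embeds the cube either as an arc with no repeated piece or as a surface with no parallel tangent lines at distinct points. Then the response and one noisy measurement determine the dimension of $V$ and, up to a translation, both the error law and the joint law of the response and the true covariates. The error law is arbitrary, and the response may be binary. For generalized varying coefficient partially linear models with any smooth increasing link, a nonzero error-prone effect and centered errors of finite variance, we construct a penalized minimum distance estimator over compact smoothness classes. It is consistent and selects the parametric and nonparametric components correctly. If, in addition, $V$ is scalar, some planar projection of the arc is a graph with positive curvature, and the unknown error law is ordinary smooth, then the regression coefficients are estimated at the root-$n$ rate.

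**Keywords** Ancillary variables · Blind deconvolution · Errors-in-variables · Identifiability · Minimum distance · Stationary phase · Variable selection · Varying coefficient models

## 1 Introduction

Generalized varying coefficient partially linear models (GVCPLM; Li and Liang 2008) relate a possibly discrete response to linear covariates and to covariates whose coefficients vary with an index. When some linear covariates are mismeasured, consistent estimation usually relies on replicates, validation data, instruments or a known error distribution (Carroll et al. 2006). Zhou and Liang (2009), for the identity link, and Zhang et al. (2017), for general links, used an ancillary variable $V$. The true covariates are an unknown smooth function $\xi(V)$, and one observes $V$ together with $\eta=\xi(V)+e$. Smoothing $\eta$ on $V$ recovers $\xi$, after which root-$n$ estimation and variable selection are possible.

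The ancillary variable plays two roles in this model. It is the regressor in the calibration step. Its mere existence also confines the true covariates to a low-dimensional set, which is a curve when $V$ is scalar. The procedures above use only the first role. We ask whether the second is enough by itself.

Several models are known to be identified without side information. Reiersøl (1950) and Ben-Moshe (2021) treated linear regression, and Küchenhoff (1995) treated logistic regression under normality assumptions. Schennach and Hu (2013) identified a nonparametric regression on one mismeasured covariate. Gassiat et al. (2022) allowed vector covariates and an arbitrary measurement error law. The last two results require an additive regression error that is independent of the covariates. This excludes the usual models for binary and count responses.

Related questions arise in deconvolution. Genovese et al. (2012) estimated a manifold under known Gaussian noise. Capitao-Miniconi et al. (2023) allowed unknown noise that splits into two independent blocks. Delaigle and Hall (2016) assumed symmetric noise and an asymmetric, indecomposable signal. In signal processing, two filters applied to one unknown input can be recovered when their transfer functions have no common factor (Xu et al. 1995; Harikumar and Bresler 1999). Our starting identity is the cross relation of that literature. Absence of common factors, however, is a condition on the complex zeros of unknown transforms, and it is hard to verify from assumptions on a regression model.

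In this article we obtain three results, none of which uses observations of $V$.

1. Under explicit geometric conditions on the range of $\xi$, the model is nonparametrically identified for every error law (Theorem 1). The coordinates of $e$ may be arbitrarily dependent, and the response is restricted only through its conditional mean. The GVCPLM is therefore identified for every smooth increasing link (Theorem 2).
2. Over compact smoothness classes, a penalized minimum distance estimator is consistent and selects the correct components (Theorem 3).
3. For arcs with a convex planar projection and ordinary smooth errors, the same estimator is root-$n$ consistent, again for every smooth increasing link (Theorem 4).

To our knowledge, none of these results has been obtained before. The identification argument uses the corners of the support. In the cross relation, the singularity created by an interior point of one candidate support and a corner of the other can be canceled in only one way. This forces the two supports to be translates.

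The results have limits. We require more derivatives than Zhang et al. (2017). The rate theorem is pointwise, does not cover normal errors, and gives no limit distribution. The estimator solves a nonconvex problem, whose computation we do not study.

The paper is organized as follows. Section 2 treats identification. Section 3 treats estimation, variable selection and rates. Proofs are given in the Appendix.

## 2 Identification without the ancillary variable

Let $Y$ be the response and $T=(U,W^T,X^T)^T$ the error-free covariates, with $U$ scalar. Let $\mu$ be the inverse of a known link. The model is

$$E(Y\mid T,V)=\mu(Z),\qquad Z=\beta^T\xi(V)+\theta^TW+\alpha(U)^TX,\tag{1}$$

$$\eta=\xi(V)+e\in\mathbb R^d,\qquad e\text{ independent of }(Y,T,V).\tag{2}$$

Only $(Y,T,\eta)$ is observed. We also write $\xi$ for the random vector $\xi(V)$, and $\mathcal M$ for the range of the map $\xi$. Throughout, *smooth* means of class $C^S$ up to the boundary. Here $S$ is a fixed integer, sufficiently large in terms of $d$ and, in Theorem 4, of the exponent $\gamma$ in (C8).

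### 2.1 Nonparametric identification

We first disregard $T$ and the form (1), and impose the following conditions.

- **(C1)** $V$ takes values in $[0,1]^q$ for some $q\ge1$. The map $\xi$ is smooth and one-to-one, and its Jacobian has rank $q$ everywhere.
- **(C2)** If $q=1$, no subarc of $\mathcal M$ has a nonzero translate contained in $\mathcal M$. If $q\ge2$, the tangent spaces of $\mathcal M$ at distinct points, viewed as linear subspaces, meet only in $0$.
- **(C3)** $V$ has a smooth density $p$ that is strictly positive on the closed cube. The function $m(v)=E(Y\mid V=v)$ is smooth and is not constant on any nonempty open set.

The positivity in (C3) is the usual design condition of kernel smoothing. For $q=1$, (C2) excludes arcs with straight or repeated pieces, and so requires $d\ge2$. Every strictly convex planar graph satisfies it.

For $q\ge2$, (C2) is a weak form of the total skewness of Ghomi and Tabachnikov (2008). When $d\ge4q$, any smooth map satisfies (C1) and (C2) after almost any quadratic map is added to it. Indeed, an equality $D\xi(v)w=D\xi(v')w'$ with $v\ne v'$ and $|w|^2+|w'|^2=1$ imposes $d$ independent linear constraints on the added coefficients, while such quadruples form a set of dimension $4q-1$. Injectivity follows from a similar count.

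**Theorem 1** *Consider two models of the form (2) that satisfy (C1)–(C3), with dimensions $q$ and $\tilde q$ and arbitrary error laws. If they give the same law to $(Y,\eta)$, then $q=\tilde q$, and for some $c\in\mathbb R^d$,*

$$(\tilde Y,\tilde\xi)\overset{\mathcal L}{=}(Y,\xi+c),\qquad \tilde e\overset{\mathcal L}{=}e-c.$$

*Remark 1* The error needs no density, moments or symmetry, and its characteristic function may have zeros. If both errors have mean zero, then $c=0$.

*Remark 2* Condition (C2) cannot be omitted, even for binary $Y$. Let $\xi(v)=(v,\sin2\pi v)^T$, and let $m$ have period one. A uniform $V$ on two periods is then indistinguishable from a uniform $V$ on one period with a Bernoulli$(1/2)$ variable added to the first error coordinate.

The theorem also fails for $d=1$. On $[0,1]$ let $p=1$ and $m(x)=1/2+\cos(4\pi x)/4$, and let $P=d^2/dx^2+4\pi^2$. Since $p$ and $mp$ are orthogonal to $e^{\pm2\pi ix}$, we have $p=Pu$ and $mp=Pw$ on $\mathbb R$, with $u$ and $w$ supported in $[0,1]$. For small $\epsilon>0$, take $\tilde p\propto1+\epsilon u$ and $\tilde m=(m+\epsilon w)/(1+\epsilon u)$. Let $e$ and $\tilde e$ have densities proportional to $(P+\epsilon)\varphi$ and $P\varphi$, where $\varphi$ is the logistic density. The two models give the same law to $(Y,\eta)$. Thus a second error-prone covariate can make an unidentified model identified.

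### 2.2 Identification of the regression components

For model (1) we replace (C3) by the following conditions. We write $A^{\otimes2}=AA^T$.

- **(C4)** Almost surely, the conditional density of $V$ given $T$ is smooth and strictly positive on the closed cube. The map $\xi$ sends no nonempty open set into a hyperplane. The function $\mu$ is smooth on $\mathbb R$, and $\mu'>0$.
- **(C5)** $\beta\ne0$, $T$ is bounded, $U$ has support $[0,1]$, and $\alpha$ is continuous. The matrix $E[\{(W^T,X^T)^T\}^{\otimes2}\mid U]$ is almost surely nonsingular. Moreover, $EY^2<\infty$, $Ee=0$ and $E|e|^2<\infty$.

**Theorem 2** *Among models (1)–(2) satisfying (C1), (C2), (C4) and (C5), the law of $(Y,T,\eta)$ determines $\beta$, $\theta$, $\alpha(\cdot)$, the law of $(Y,T,\xi)$ and the law of $e$.*

*Remark 3* The theorem applies when $T$ is independent of $V$, so $T$ does not act as a hidden instrument.

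## 3 Estimation and variable selection

### 3.1 A contrast that is free of the error law

A *latent model* $Q$ consists of $(\beta,\theta,\alpha)$, the map $\xi$ and the law of $(T,V)$. We write $Q[\cdot]$ for expectation under $Q$, with $Y$ replaced by $\mu(Z)$, and $Q_0$ for the true latent model. Fix $q$ and a constant $B\ge1$.

- **(C6)** $Q_0$ belongs to the class $\mathcal Q$ of all latent models with the following properties. The vector $T$ lies in a given compact set, $U\in[0,1]$, $|\beta|,|\theta|\le B$, and $\alpha$ is bounded by $B$ and $B$-Lipschitz. The conditional density of $V$ given $T$ lies in a given compact convex subset of $C^S$ consisting of positive densities. The map $\xi$ lies in a given compact subset of $C^S$ whose members satisfy (C1), (C2) and the hyperplane condition in (C4).

Let $\mathcal A$ be the set of functions $\alpha_0(U)+\theta^TW+\alpha(U)^TX$, where $\theta$ and $\alpha$ obey the bounds in (C6) and $\alpha_0$ obeys the same bounds as $\alpha$. Let $\mathcal F$ consist of the functions

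$$f(Y,T)=Y^ja_1(T)\chi\{a_2(T)\},\qquad j\in\{0,1\},\quad a_1,a_2\in\mathcal A,$$

where $\chi$ is bounded by one and 1-Lipschitz.

Write $\Phi(t)=Ee^{it^Te}$. By (2), $E[fe^{it^T\eta}]=\Phi(t)Q_0[fe^{it^T\xi}]$, and cross multiplication removes $\Phi$. With $\mathbb P_n$ the empirical measure of $n$ independent observations, we therefore define

$$\Delta_n(Q)=|\mathbb P_n\eta-Q[\xi]|+\int_{\mathbb R^d}\sup_{f\in\mathcal F}\Big|\mathbb P_n[fe^{it^T\eta}]\,Q[e^{it^T\xi}]-\mathbb P_n[e^{it^T\eta}]\,Q[fe^{it^T\xi}]\Big|\frac{dt}{(1+|t|)^{d+1}}.\tag{3}$$

Gassiat et al. (2022) also built a contrast from an identifying equation for characteristic functions, although their equation is different.

### 3.2 Penalized minimum distance estimation

Let $\#(Q)$ be the number of nonzero entries of $\beta$ and $\theta$, plus the number of components of $\alpha$ that are not identically zero. Define

$$\hat Q\in\arg\min_{Q\in\mathcal Q}\{\Delta_n(Q)+\lambda_n\#(Q)\},\qquad \lambda_n\to0,\quad\sqrt n\lambda_n\to\infty,\tag{4}$$

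and denote its components by $\hat\beta,\hat\theta,\hat\alpha$ and $\hat{\mathcal M}$. A minimizer exists. Statements about it hold in outer probability if the choice is not measurable.

**Theorem 3** *Under (C1), (C2) and (C4)–(C6):*

*(a) $|\hat\beta-\beta|$, $|\hat\theta-\theta|$, $\sup_u|\hat\alpha(u)-\alpha(u)|$ and the Hausdorff distance $d_H(\hat{\mathcal M},\mathcal M)$ tend to zero in probability;*

*(b) with probability tending to one, the nonzero components of $\hat\beta$, $\hat\theta$ and $\hat\alpha$ are exactly those of $\beta$, $\theta$ and $\alpha$.*

### 3.3 Root-$n$ consistency

Put $R=(\xi^T,W^T)^T$. We add three conditions on the true model.

- **(C7)** $q=1$, and there are vectors $u_1,u_2$ such that $u_1^T\xi'>0$ and $(u_2^T\xi'/u_1^T\xi')'>0$ on $[0,1]$.
- **(C8)** $|\Phi(t)|\ge c(1+|t|)^{-\gamma}$ for some $c>0$ and $\gamma\ge0$.
- **(C9)** $\Gamma(u)=E\{\mu'(Z)RX^T\mid U=u\}\,[E\{\mu'(Z)X^{\otimes2}\mid U=u\}]^{-1}$ is Lipschitz.

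Condition (C7) says that some planar projection of the arc is a graph with positive curvature. Neither $u_1$ nor $u_2$ has to be known. Condition (C8) is ordinary smoothness in the sense of Fan (1991), and it includes correlated multivariate Laplace errors. Condition (C9) is customary for GVCPLM.

**Theorem 4** *Assume (C1), (C2) and (C4)–(C9). Then*

$$\hat\beta=\beta+O_P(n^{-1/2}),\qquad\hat\theta=\theta+O_P(n^{-1/2}).$$

*Moreover, for an integer $k$ depending only on $d$ and $\gamma$,*

$$\sup_{\|\phi\|_{C^k}\le1}\big|\hat Q[\phi(\xi)]-E\phi(\xi)\big|=O_P(n^{-1/2}),\qquad d_H(\hat{\mathcal M},\mathcal M)=O_P\big(n^{-S/(2S+2k)}\big).$$

*Remark 4* The rate for $(\beta,\theta)$ is the one that Zhang et al. (2017) obtain with $V$ observed. The error law is learned at the same rate: $\mathbb P_n[e^{it^T\eta}]/\hat Q[e^{it^T\xi}]$ is root-$n$ consistent for $\Phi(t)$ at every $t$ with $Ee^{it^T\xi}\ne0$.

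## Appendix

For a triple $(\xi,p,m)$ put

$$F(t)=\int e^{it^T\xi(v)}p(v)\,dv,\qquad G(t)=\int e^{it^T\xi(v)}m(v)p(v)\,dv.$$

More generally, put $F_f(t)=E[fe^{it^T\xi}]$. These transforms are entire, so a polynomial identity among them that holds near $0$ holds everywhere. A tilde marks the quantities of a second model.

### A.1 Proof of Theorem 1

Partition the cube into its relatively open faces, including the interior and the vertices. Given $\omega\in\mathbb R^d$, call $v$ *critical* if the restriction of $\omega^T\xi$ to the face containing $v$ has zero differential at $v$. Every vertex is critical. Call $\omega$ *regular* if, at each critical point, the Hessian along the face is nonsingular and the partial derivatives in the coordinates frozen on that face are all nonzero.

**Lemma A.1** *Assume (C1).*

*(i) The regular $\omega$ form an open set of full measure. Near a regular $\omega$, the critical points form finitely many smooth branches $v_j(\omega)$. Each branch is a submersion into a face, whose dimension we denote by $k_j$. Put $x_j=\xi(v_j)$ and $h_j(\omega)=\omega^Tx_j(\omega)$. Then $\nabla h_j=x_j$, and the range of $\nabla^2h_j$ is the tangent space at $x_j$ to the image of that face.*

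*(ii) For regular $\omega$ and smooth $a$, as $\lambda\to\infty$,*

$$\int a\,e^{i\lambda\omega^T\xi}dv=\sum_je^{i\lambda h_j(\omega)}\lambda^{k_j/2-q}\Big\{c_ja(v_j)+\sum_{l=1}^{2d}c_{jl}(a)\lambda^{-l}\Big\}+O(\lambda^{-2d}),$$

*where $c_j\ne0$ does not depend on $a$.*

*(iii) Under (C2), each nonempty open set $O\subset(0,1)^q$ contains a critical point for every $\omega$ in some nonempty open set.*

*Proof* (i) On a given face, let $J$ be the Jacobian of $\xi$ and $H$ the Hessian of $\omega^T\xi$. The pairs $(v,\omega)$ with $J^T\omega=0$ form a manifold of dimension $d$. Its projection $\pi(v,\omega)=\omega$ is singular exactly where $H$ is singular, so Sard's theorem gives nonsingular Hessians for almost every $\omega$. The pairs at which a frozen partial derivative also vanishes form manifolds of dimension $d-1$, and so project to a null set.

For regular $\omega$, critical points of nearby directions in one face cannot accumulate at a smaller face, because the limit would be critical with a vanishing frozen derivative. Compactness and the implicit function theorem now give openness and finitely many branches, with $\partial v_j/\partial\omega=-H^{-1}J^T$. Hence $\nabla h_j=x_j$ and $\nabla^2h_j=-JH^{-1}J^T$.

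(ii) Use a partition of unity. Near a noncritical point, integration by parts along its face gives a negligible term. Near $v_j$, integrate by parts repeatedly in the $q-k_j$ frozen coordinates. This gives integrals over the face multiplied by $\lambda^{k_j-q-l}$, $l\ge0$. The leading amplitude is $a$ times a nonvanishing function. Apply to these integrals the stationary phase expansion at a nondegenerate critical point (Hörmander 1990, Theorem 7.7.5). It proceeds in powers $\lambda^{-k_j/2-l}$, and its leading coefficient is a nonzero multiple of the amplitude at $v_j$.

(iii) It suffices to show that $\pi$ has rank $d$ somewhere over $O$. Otherwise it has constant rank $d-r$, with $r\ge1$, on some open set. Locally its image is then a manifold $\Sigma$, and its fibers are connected and $r$-dimensional. The function $h=\omega^T\xi(v)$ satisfies $dh=\xi^Td\omega$, so it descends to $\Sigma$. Along the fiber over $\omega$, the projection of $\xi(v)$ on the tangent space of $\Sigma$ equals the gradient of $h$ at $\omega$, and is therefore constant. Thus $\xi$ embeds an $r$-dimensional fiber in an $r$-dimensional affine space. Then $\mathcal M$ contains a segment, contrary to (C2). □

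**Lemma A.2** *Suppose that two triples satisfy (C1)–(C3) and $G\tilde F=F\tilde G$. Then $q=\tilde q$, and $\tilde F=e^{it^Tc}F$ and $\tilde G=e^{it^Tc}G$ for some $c$.*

*Proof* By symmetry assume $\tilde q\le q$. Let $\mathcal E$ and $\tilde{\mathcal E}$ be the images of the vertices. We regard $m,p$ as functions on $\mathcal M$, and $\tilde m,\tilde p$ as functions on $\tilde{\mathcal M}$.

*Step 1: separating the phases.* Fix a nonempty open $O\subset(0,1)^q$. By Lemma A.1, there is a ball $\Omega$ of directions, regular for both models, on which all branches are smooth and one branch $v_0(\omega)$ lies in $O$. Write $x=x_0(\omega)$.

Since $v_0$ is an open map, (C3) lets us shrink $\Omega$ so that $m(x)\notin\tilde m(\tilde{\mathcal E})$ throughout. After finitely many further shrinkings, any two of the functions $h_i+\tilde h_j$ are either identical or everywhere different on $\Omega$.

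Insert Lemma A.1(ii) into $(G\tilde F-F\tilde G)(\lambda\omega)=0$. The pair $(i,j)$ contributes the leading term

$$e^{i\lambda(h_i+\tilde h_j)}\,\lambda^{(k_i+\tilde k_j)/2-q-\tilde q}\,c_i\tilde c_j\,p(x_i)\tilde p(\tilde x_j)\{m(x_i)-\tilde m(\tilde x_j)\},$$

and further terms whose powers are lower by integers. A finite sum of exponentials with distinct real frequencies tends to zero only if all its coefficients vanish. Hence, for each phase function and each power above $-2d$, the coefficients sum to zero.

*Step 2: isolating the corner terms.* Consider the power $-q/2-\tilde q$, and the pairs for which $h_i+\tilde h_j-h_0$ is affine on $\Omega$. We claim that only two kinds of pair contribute:

- (a) $i=0$ and $j$ is a vertex;
- (b) $i$ is a vertex, $\tilde q=q$, and $j$ is an interior branch with $\tilde x_j-x$ constant on $\Omega$.

We also claim that at most one branch $j$ occurs in (b).

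If $q=1$, the power is $-3/2$. It arises only from leading terms with $k_i+\tilde k_j=1$. By (C2), two interior branches of one arc cannot differ by a constant. Both claims follow.

If $q\ge2$, we have $\nabla^2\tilde h_j=\nabla^2h_0-\nabla^2h_i$. For $i=0$ this forces $j$ to be a vertex. For $i\ne0$, the two symmetric matrices on the right have ranges that meet only in $0$, by (C2). Their difference therefore has rank $q+k_i$. As this rank is at most $\tilde q\le q$, we are in case (b). Two such branches $j$ would have the same tangent space, contrary to (C2). This proves the claims.

Two of the phases under consideration are identical exactly when their gradients $x_i+\tilde x_j$ agree. Write $\tilde x$ for the branch in (b), $[z]$ for the unit mass at $z$, and index the constants by points. Step 1 gives

$$c_xp(x)\sum_{z\in\tilde{\mathcal E}}\tilde c_z\tilde p(z)\{m(x)-\tilde m(z)\}[x+z]
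=\tilde c_{\tilde x}\tilde p(\tilde x)\sum_{z\in\mathcal E}c_zp(z)\{\tilde m(\tilde x)-m(z)\}[\tilde x+z].\tag{A.1}$$

The right side is read as zero if there is no branch of kind (b).

*Step 3: the supports agree.* The left side of (A.1) has $2^{\tilde q}$ atoms of nonzero mass. Hence $\tilde x$ exists, $\tilde q=q$, and $\tilde{\mathcal E}=\mathcal E+c$ with $c=\tilde x-x$. This vector is the difference of the centroids of the two vertex sets, so it does not depend on $O$.

Thus $x+c\in\tilde{\mathcal M}$ for a dense set of $x\in\mathcal M$. By closure and symmetry, $\tilde{\mathcal M}=\mathcal M+c$.

*Step 4: the densities and means agree.* Translate and reparametrize the second model so that $\tilde\xi=\xi$, and put $r=\tilde p/p$. Now (A.1) holds with $\tilde x=x$ and with the same constants in both models. For a fixed $z\in\mathcal E$ it gives

$$r(z)\{m(x)-\tilde m(z)\}=r(x)\{\tilde m(x)-m(z)\}$$

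for a dense set of $x$, and hence for all $x$. Taking $x=z$ shows that $\tilde m(z)=m(z)$.

Subtract this common value from $m$ and $\tilde m$, which preserves the cross relation. The display becomes $\tilde m\tilde p=r(z)mp$, so $\tilde G=r(z)G$. Since $G\not\equiv0$, the cross relation gives $\tilde F=r(z)F$. Evaluating at $0$ gives $r(z)=1$. □

*Proof of Theorem 1* Equality of the observed laws gives $F\Phi=\tilde F\tilde\Phi$ and $G\Phi=\tilde G\tilde\Phi$. Hence $G\tilde F=F\tilde G$ near $0$, and so everywhere. By Lemma A.2, $q=\tilde q$ and, after a translation, $\tilde F=F$.

Since $F\ne0$ on a dense set, $\tilde\Phi=\Phi$. For bounded $f(Y)$, the identity $F_f\Phi=\tilde F_f\Phi$ then gives $F_f=\tilde F_f$ near $0$, and so everywhere. □

### A.2 Proofs of Theorems 2 and 3

**Lemma A.3** *Let $Q_0$ satisfy (C1), (C2), (C4) and (C5). Let $\tilde Q$ satisfy (C1), (C2) and (C4), with bounded $T$ and continuous $\tilde\alpha$. Suppose that $\tilde Q[\xi]=Q_0[\xi]$, and that $F_f\tilde F_1=F_1\tilde F_f$ for all $f=Y^je^{is^TT}$, $j=0,1$. Then the two models have the same $(\beta,\theta,\alpha)$ and the same law of $(T,\xi)$.*

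*Proof* Taking $t=0$ and $j=0$ shows that the laws of $T$ agree. Let $F(t\mid T)$ and $G(t\mid T)$ be the conditional transforms. By uniqueness of Fourier transforms in $s$ and continuity in $t$, almost surely for all $t$,

$$F(t\mid T)\tilde F_1(t)=F_1(t)\tilde F(t\mid T),\qquad G(t\mid T)\tilde F_1(t)=F_1(t)\tilde G(t\mid T).$$

So the cross relation holds conditionally on $T$.

If $\tilde\beta=0$, this relation makes $\mu(Z)$ constant in $V$, contrary to (C4) and (C5). Hence $\tilde\beta\ne0$, and both conditional models satisfy (C3). Apply Lemma A.2. Its translation maps $\mathcal M$ onto $\tilde{\mathcal M}$, so it does not depend on $T$. It is zero because the means agree.

The conditional laws of $\xi$ and the two indices therefore agree. Varying $\xi$ gives $\tilde\beta=\beta$. Condition (C5) then gives $\tilde\theta=\theta$ and $\tilde\alpha=\alpha$. □

*Proof of Theorem 2* Equal observed laws give $F_f\Phi=\tilde F_f\tilde\Phi$ and equal means of $\xi$, so Lemma A.3 applies. The laws of $e$ and $(Y,T,\xi)$ follow as in Theorem 1. □

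*Proof of Theorem 3* Let $\Delta$ be (3) with $\mathbb P_n$ replaced by the true law. For a candidate $\tilde Q$, the expression inside the supremum is $|\Phi(F_f\tilde F_1-F_1\tilde F_f)|$. In particular, $\Delta(Q_0)=0$.

The functions $a_1\chi(a_2)$ have uniform metric entropy $O(1/\epsilon)$, since they are built from finitely many parameters and univariate Lipschitz functions. As $EY^2<\infty$, the bracketing maximal inequality (van der Vaart 1998, Corollary 19.35) gives

$$E\sup_{f\in\mathcal F}\big|\mathbb P_n[fe^{it^T\eta}]-E[fe^{it^T\eta}]\big|\le Cn^{-1/2},$$

with $C$ independent of $t$. Integrating in $t$ yields

$$\sup_{\mathcal Q}|\Delta_n-\Delta|=O_P(n^{-1/2}).\tag{A.2}$$

Equip $\mathcal Q$ with uniform convergence of the coefficients, $C^S$ convergence of $\xi$, and weak convergence of the law of $(T,V)$. Then $\mathcal Q$ is compact. For the last component, take a weak limit of the laws of $\{T,p(\cdot\mid T)\}$ and condition on $T$; convexity keeps the conditional density in the prescribed set.

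By Fatou's lemma, $\Delta_n$ and $\Delta$ are lower semicontinuous. So is $\#$, and hence $\hat Q$ exists. Lemma A.3 gives the following fact:

> (∗) If $\Delta(Q_l)\to0$, every limit point of $(Q_l)$ has the true coefficients and the true law of $(T,\xi)$.

By definition,

$$\Delta_n(\hat Q)+\lambda_n\#(\hat Q)\le\Delta_n(Q_0)+\lambda_n\#(Q_0).$$

With (A.2), this gives $\Delta(\hat Q)=o_P(1)$, and (a) follows from (∗).

Since $\Delta_n(Q_0)=o_P(\lambda_n)$, the same inequality gives $\#(\hat Q)\le\#(Q_0)$ with probability tending to one. By (a), all truly nonzero components are selected with probability tending to one. This proves (b). On that event the penalties cancel, so

$$\Delta(\hat Q)=O_P(n^{-1/2}).\qquad\square\tag{A.3}$$

### A.3 The linearized cross relation

Assume (C7). After an affine change of coordinates and a reparametrization,

$$\xi_1(v)=v,\qquad\xi_2(v)=\zeta(v),\qquad\zeta''>0\quad\text{on }[0,1].$$

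**Lemma A.4** *For fixed $j$ and sufficiently large $S$, every symmetric $\psi\in C^{2j}(\mathbb R^2)$ can be written on $[0,1]^2$ as*

$$\psi(v,y)=\phi\{v+y,\zeta(v)+\zeta(y)\},\qquad\|\phi\|_{C^j}\le C\|\psi\|_{C^{2j}}.$$

*Proof* We use the argument of Whitney (1943). Extend $\zeta$ with $\zeta''>0$, and put $\sigma=(v+y)/2$ and $\tau=(y-v)/2$. For a function even in $\tau$,

$$(2\tau)^{-1}\partial_\tau\psi=\tfrac12\int_0^1\psi_{\tau\tau}(\sigma,s\tau)\,ds.$$

Iterating shows that $\psi$ is a $C^j$ function of $(\sigma,\tau^2)$.

The same holds for $\zeta(v)+\zeta(y)$, whose derivative in $\tau^2$ is $\{\zeta'(y)-\zeta'(v)\}/(y-v)>0$. Hence $(\sigma,\tau^2)\mapsto\{v+y,\zeta(v)+\zeta(y)\}$ is a $C^j$ diffeomorphism from a closed half-plane onto its image. Compose with its inverse and extend across the boundary. □

Let $m$ be smooth, with $m(v)\ne m(0)$ for a dense set of $v$. The function

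$$\rho(v,y)=\frac{m(y)-m(v)}{\zeta'(y)-\zeta'(v)}$$

is symmetric and of class $C^{S-2}$ on the square. We extend $p$ by zero outside $[0,1]$, and derivatives of products involving $p$ are distributional. Let $\|\cdot\|_{-j}$ denote the norm of $H^{-j}(\mathbb R)$. A distribution supported in $[0,1]$ depends only on the restriction of the test function to $[0,1]$.

For such distributions $u,w,b$ and symmetric $\psi$, define

$$L(\psi)=\langle u\otimes mp-w\otimes p,\psi\rangle+\langle b\otimes p,\rho\,(\psi_y-\psi_v)\rangle,\tag{A.4}$$

where the first tensor factor acts on $v$. Fix $N\ge1$, and let $\|L\|$ be the supremum of $|L(\psi)|$ over symmetric test functions with $\|\psi\|_{H^N}\le1$.

**Lemma A.5** *If $S$ is sufficiently large in terms of $N$, then for $u,w\in H^{-N-1}$ and $b\in H^{-N}$ supported in $[0,1]$,*

$$\|u\|_{-N-1}+\|w\|_{-N-1}+\|b\|_{-N}\le C\big\{\|L\|+|\langle u,1\rangle|+|\langle u,v\rangle|+|\langle u,\zeta\rangle+\langle b,1\rangle|\big\}.$$

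*Proof* Denote the left side by $\mathcal N_0$. Let $\mathcal N_1$ be the same sum with $N+1$ in place of $N$.

*Step 1: an estimate with a compact remainder.* For a test function $\chi$ put

$$M_0=\int\chi p,\quad M_1=\int\chi mp,\quad\kappa_\chi(v)=\int\rho(v,y)\chi(y)p(y)\,dy,\quad\ell_\chi=\kappa_{\chi'}.$$

Substitution in (A.4) gives

$$L(\varphi\otimes\chi+\chi\otimes\varphi)=\big\langle M_1u-M_0w+(\kappa_\chi b)'+\ell_\chi b+R_\chi,\ \varphi\big\rangle,\tag{A.5}$$

where

$$R_\chi(y)=\langle u,\chi\rangle mp-\langle w,\chi\rangle p-\big\{p\,\langle b,\rho(\cdot,y)\chi\rangle\big\}'-p\,\langle b,\rho(\cdot,y)\chi'\rangle.$$

Thus $R_\chi$ is a continuous function on $[0,1]$ plus atoms at the endpoints, and $\|R_\chi\|_{-1}\le C_\chi\mathcal N_1$. Let $\mathcal K$ be the set of $\chi$ with $M_0=M_1=0$. There are two cases.

*Case A: $\rho(v_0,\cdot)\notin\operatorname{span}\{1,m\}$ for every $v_0\in[0,1]$.* For each $v_0$, some $\chi\in\mathcal K$ has $\kappa_\chi(v_0)\ne0$. Choose finitely many $\chi_i\in\mathcal K$ with $\sum_i\kappa_{\chi_i}^2>0$ on $[0,1]$. Multiply the distribution in (A.5) for $\chi_i$ by $z_i=\kappa_{\chi_i}/\sum_j\kappa_{\chi_j}^2$, and add. For a fixed function $\ell$ this gives

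$$\Big\|b'+\ell b+\sum_iz_iR_{\chi_i}\Big\|_{-N}\le C\|L\|.\tag{A.6}$$

Hence $\|b\|_{-N}\le C(\|b'\|_{-N-1}+\|b\|_{-N-1})\le C(\|L\|+\mathcal N_1)$.

*Case B: $\rho(v_0,\cdot)=A_0+A_1\{m-m(v_0)\}$ for some $v_0$.* With $\tau=\zeta'-\zeta'(v_0)$, this reads $\{m-m(v_0)\}(1-A_1\tau)=A_0\tau$. Since $m$ is not constant, $A_0\ne0$, and then $1-A_1\tau$ has no zero. Put $r=(1-A_1\tau)^{-1}$. Direct calculation gives

$$\rho(v,y)=A_0r(v)r(y),\qquad\operatorname{span}\{1,m\}=\operatorname{span}\{r,r\zeta'\}.$$

So $\kappa_\chi=0$ and $\ell_\chi=-A_0\langle(rp)',\chi\rangle r$ for $\chi\in\mathcal K$. The distribution $(rp)'$ has atoms, so it is not in the span of $p$ and $mp$. Hence $\langle(rp)',\chi_*\rangle\ne0$ for some $\chi_*\in\mathcal K$. Using $\chi_*$ in (A.5) again gives $\|b\|_{-N}\le C(\|L\|+\mathcal N_1)$.

In both cases, (A.5) with $(M_0,M_1)=(0,1)$ and $(1,0)$ now bounds $u$ and $w$. Therefore

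$$\mathcal N_0\le C(\|L\|+\mathcal N_1).\tag{A.7}$$

*Step 2: the kernel.* By antisymmetry, $L=0$ when $(u,w,b)$ is one of

$$(p,mp,0),\qquad(-p',-(mp)',-\zeta'p),\qquad(0,0,p).\tag{A.8}$$

These correspond to a change of total mass and to the two translations. We show that they span the kernel. Suppose $L=0$. We first prove that $b\in\operatorname{span}\{p,\zeta'p\}$.

In Case A, (A.6) is an ordinary differential equation. It shows that $b$ is a $C^1$ function on $[0,1]$, extended by zero. By (A.5), $u$ and $w$ are continuous functions on $[0,1]$ plus endpoint atoms. Let $u_0,w_0$ be their masses at $0$.

After integration by parts, $L$ is a measure on the square whose symmetrization vanishes. On the open edge $y=0$ this says

$$\rho(v,0)\{p(0)b(v)-b(0)p(v)\}=\{u_0m(v)-w_0\}p(v).$$

Letting $v\to0$ gives $w_0=u_0m(0)$. The right side therefore equals $u_0\rho(v,0)\{\zeta'(v)-\zeta'(0)\}p(v)$. Since $\rho(v,0)\ne0$ on a dense set, $b\in\operatorname{span}\{p,\zeta'p\}$.

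In Case B, (A.5) for $\varphi,\chi\in\mathcal K$ reduces to

$$\langle rb,\varphi\rangle\langle(rp)',\chi\rangle+\langle rb,\chi\rangle\langle(rp)',\varphi\rangle=0.$$

Take first $\varphi=\chi=\chi_*$, and then $\chi=\chi_*$ with $\varphi$ arbitrary. This shows that $rb$ annihilates $\mathcal K$. So $rb\in\operatorname{span}\{p,mp\}$, which is the same conclusion.

Subtracting the last two triples in (A.8), we may assume $b=0$. Then $\psi=\varphi\otimes\varphi$ gives $\langle u,\varphi\rangle\langle mp,\varphi\rangle=\langle w,\varphi\rangle\langle p,\varphi\rangle$ for all $\varphi$. As $p$ and $mp$ are linearly independent, $(u,w)$ is a multiple of $(p,mp)$.

*Step 3: removing the remainder.* If the lemma fails, there are triples with $\mathcal N_0=1$ for which the right side tends to zero. By Rellich's theorem, a subsequence converges in $\mathcal N_1$. By (A.7) applied to differences, it converges in $\mathcal N_0$.

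The limit is a nonzero combination of the triples (A.8) on which the three scalar functionals vanish. But the matrix of these functionals on (A.8) is triangular with unit diagonal. This is a contradiction. □

### A.4 Proof of Theorem 4

We bound each error by a function of $\Delta=\Delta(\tilde Q)$, for all $\tilde Q\in\mathcal Q$ with $\Delta$ small, and then apply (A.3). Absorbing a quadratic remainder by interpolation is a familiar device in inverse problems; see Stefanov and Uhlmann (2009). All derivative orders below depend only on $d$ and $\gamma$.

*Step 1: choice of a response.* Put $m_f(v)=E(f\mid V=v)$. The points $v$ with $\beta^T\xi(v)\ne\beta^T\xi(0)$ are dense. At each such point, some $f\in\mathcal F$ has $m_f(v)\ne m_f(0)$. Otherwise the conditional laws of $T$ at $v$ and $0$ would agree, and strict monotonicity of $\mu$ would give $m_Y(v)\ne m_Y(0)$.

Choose such functions $f_l$ for a countable dense set of points. Let $f_0=\sum_{l\ge1}\epsilon_lf_l$, with $\epsilon_l$ independent and uniform on $[0,2^{-l}]$. For almost every choice, $m=m_{f_0}$ differs from $m(0)$ on a dense set. Fix such a choice. Linear bounds that are uniform over $\mathcal F$ also hold for $f_0$.

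*Step 2: linearization.* Let $p$ be the true marginal density in the parametrization of Sect. A.3. Reparametrize $\tilde Q$ by a monotone quantile transformation so that its $V$ also has density $p$. Of the two orientations, take the one with smaller $\|\tilde\xi-\xi\|_\infty$. Put

$$\delta=(\delta_1,\dots,\delta_d)^T=\tilde\xi-\xi,\qquad\delta_f=\tilde m_f-m_f,\qquad\delta_0=\delta_{f_0}.$$

These functions are uniformly bounded in $C^S$, and $|\int\delta p|\le C\Delta$. By (∗) and compactness, $\delta$ and $\delta_0$ tend to zero in $C^{S-1}$ as $\Delta\to0$.

Let $K=\lceil\gamma\rceil+d+1$. All supports are bounded, so we may cut off a test function $\phi$ outside a fixed ball. Fourier inversion and (C8) then give

$$\Big|\iint\{m_f(y)-\tilde m_f(v)\}\,\phi\{\xi(y)+\tilde\xi(v)\}\,p(y)p(v)\,dy\,dv\Big|\le C\Delta\|\phi\|_{C^K}.$$

The integral vanishes when $\tilde Q=Q_0$, by antisymmetry. With $\phi$ and $\nabla\phi$ evaluated at $\xi(v)+\xi(y)$, Taylor's formula therefore yields

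$$\Big|\iint\big[\{m_f(y)-m_f(v)\}\nabla\phi^T\delta(v)-\delta_f(v)\phi\big]p(y)p(v)\,dy\,dv\Big|\le C\|\phi\|_{C^K}\big(\Delta+\|\delta\|_2^2+\|\delta\|_2\|\delta_f\|_2\big).\tag{A.9}$$

*Step 3: the curve.* Put $\varepsilon=\Delta+\|\delta\|_2^2+\|\delta_0\|_2^2$. In (A.9), take $f=f_0$ and $\phi$ as in Lemma A.4. Then

$$\nabla\phi^T\delta=\delta_1\psi_v+(\delta_2-\zeta'\delta_1)\partial_2\phi,\qquad\psi_y-\psi_v=\{\zeta'(y)-\zeta'(v)\}\partial_2\phi.$$

So the integral equals $L(\psi)$ with

$$u=-(p\delta_1)',\qquad w=p\delta_0-(mp\delta_1)',\qquad b=p(\delta_2-\zeta'\delta_1).$$

For $N=2K+2$, Sobolev embedding gives $\|L\|\le C\varepsilon$. The three scalar functionals in Lemma A.5 equal $0$, $\int\delta_1p$ and $\int\delta_2p$. Hence

$$\|\delta_1\|_{-N}+\|\delta_2\|_{-N}+\|\delta_0\|_{-N-1}\le C\varepsilon.$$

For $j\ge3$, use the test function $x_j\phi(x_1,x_2)$ in (A.9). The terms in $\delta_0,\delta_1,\delta_2$ have just been bounded, so

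$$\Big|\iint\{m(y)-m(v)\}\delta_j(v)\psi(v,y)p(v)p(y)\,dv\,dy\Big|\le C\varepsilon\|\psi\|_{C^{2N+2}}.$$

Write $\bar m=m-Em$, with expectations under $p$. The choice $\psi=1$ gives $E(\bar m\delta_j)=O(\varepsilon)$. The choice $\psi=\varphi\otimes\bar m+\bar m\otimes\varphi$ then gives

$$E(\bar m^2)E(\varphi\delta_j)-E(\varphi)E(\bar m^2\delta_j)=O(\varepsilon\|\varphi\|_{C^{2N+2}}).$$

Taking $\varphi=1$ shows that $E(\bar m^2\delta_j)=O(\varepsilon)$. With $k_1=2N+3$, we conclude that $\|\delta\|_{-k_1}+\|\delta_0\|_{-k_1}\le C\varepsilon$.

Pairing a function $h$ on $[0,1]$ with a smooth extension of itself gives

$$\|h\|_2^2\le C\|h\|_{-j}\|h\|_{C^j}.\tag{A.10}$$

Since $\delta$ and $\delta_0$ tend to zero in $C^{k_1}$, it follows that $\|\delta\|_2^2+\|\delta_0\|_2^2\le\varepsilon/2$ for small $\Delta$. Thus $\varepsilon\le2\Delta$, and

$$\|\delta\|_{-k_1}+\|\delta\|_2^2\le C\Delta.\tag{A.11}$$

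Testing $\delta$ against one-sided kernels of order $S$ and bandwidth $h$ gives $\|\delta\|_\infty\le C(h^S+h^{-k_1-1}\Delta)$. Optimizing over $h$ proves the Hausdorff rate for any $k\ge k_1+1$.

*Step 4: joint moments.* For general $f\in\mathcal F$, use (A.9) with $\psi(v,y)=\varphi(v)+\varphi(y)$, first for $\varphi=1$ and then for arbitrary $\varphi$. The gradient term is bounded by (A.11). For $k_2=2k_1+3$ we obtain

$$\|\delta_f\|_{-k_2}\le C\big(\Delta+\Delta^{1/2}\|\delta_f\|_2\big)\le C\big(\Delta+\Delta^{1/2}\|\delta_f\|_{-k_2}^{1/2}\big),$$

where the last step uses (A.10). Hence $\|\delta_f\|_{-k_2}+\|\delta_f\|_2^2\le C\Delta$, uniformly in $f$.

Expanding $\int(m_f+\delta_f)\phi(\xi+\delta)p$ now gives, with $k=k_2+1$,

$$\sup_{f\in\mathcal F}\big|\tilde Q[f\phi(\xi)]-Q_0[f\phi(\xi)]\big|\le C\Delta\|\phi\|_{C^k}.\tag{A.12}$$

The case $f=1$ is the assertion about smooth functionals.

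*Step 5: the coefficients.* Put $\tilde a(T)=\tilde\theta^TW+\tilde\alpha(U)^TX$. Regard $\tilde Z=\tilde a(T)+\tilde\beta^T\xi$ as a function of $(T,\xi)$. Let $h=a(T)+c^T\xi$, with $a\in\mathcal A$ and $|c|\le B$. By construction, $\tilde Q[h\{Y-\mu(\tilde Z)\}]=0$.

On the bounded range of all indices, $\mu(z)=\sum_lc_le^{il\nu z}$ for some $\nu>0$, with $|c_l|\le C(1+|l|)^{-S}$. The real and imaginary parts of $a(T)e^{il\nu\tilde a(T)}$ and of $e^{il\nu\tilde a(T)}$ lie in $C(1+|l|)\mathcal F$. Applying (A.12) term by term, with $S\ge k+3$, gives

$$\big|E[h\{\mu(\tilde Z)-\mu(Z)\}]\big|\le C\Delta.$$

Take $h=(\tilde Z-Z)/2$. As $\mu'$ is bounded below on bounded sets, $E(\tilde Z-Z)^2\le C\Delta$. By Taylor's formula, it follows that

$$\big|E\{h\,\mu'(Z)(\tilde Z-Z)\}\big|\le C\Delta$$

for every $h$ as above.

By (C9), each component of $R-\Gamma(U)X$ is a fixed multiple of such an $h$. With weight $\mu'(Z)$, these components are orthogonal to every function of the form $\alpha_*(U)^TX$. Therefore

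$$\left|E\big[\mu'(Z)\{R-\Gamma(U)X\}^{\otimes2}\big]\begin{pmatrix}\tilde\beta-\beta\\ \tilde\theta-\theta\end{pmatrix}\right|\le C\Delta.$$

The matrix is nonsingular. Indeed, (C4) forces the $\xi$-part of a null vector to vanish, and (C5) then forces its $W$-part to vanish. Hence $|\tilde\beta-\beta|+|\tilde\theta-\theta|\le C\Delta$, and (A.3) completes the proof. □
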